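# The Vapnik-Chervonenkis Dimension of Convex Polytope Classifiers: The Exact Value in Three Dimensions and Improved Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Takács and Pataki showed that convex polytope classifiers with $n\ge2$ facets in $\mathbb R^d$ have Vapnik-Chervonenkis (VC) dimension at least $dn+1$. We raise this bound to $(d+1)n+(d-3)\lfloor n/2\rfloor$ for every $d\ge3$. For $d=3$ the new bound meets the 1995 upper bound of Dobkin and Gunopulos, so the VC dimension in $\mathbb R^3$ is exactly $4n$ for every $n$. For $d\ge4$ we give a second bound, of order $dn\log n$, which exceeds the size of the construction of Csikós, Mustafa and Kupavskii for all $n\ge2$.**

## I. Introduction

A two-class *classifier* on $\mathbb R^d$ assigns a label $+1$ or $-1$ to each point. We study classifiers for which one of the two classes occupies an intersection of $n$ halfspaces. Put $\mathrm{sgn}(y)=+1$ for $y\ge0$ and $\mathrm{sgn}(y)=-1$ for $y<0$. With $F_1,\dots,F_n$ ranging over the affine functions on $\mathbb R^d$, define, as in [1],

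$$
\begin{aligned}
\mathrm{MIN}(d,n)&=\{\mathbf x\mapsto\min_i\mathrm{sgn}\,F_i(\mathbf x)\},\\
\mathrm{MAX}(d,n)&=\{\mathbf x\mapsto\max_i\mathrm{sgn}\,F_i(\mathbf x)\},\\
\mathrm{MINMAX}(d,n)&=\mathrm{MIN}(d,n)\cup\mathrm{MAX}(d,n).
\end{aligned}
$$

The convex region carries the label $+1$ in the first family, $-1$ in the second, and either label in the third.

A family $\mathcal G$ *shatters* a finite point set if its members produce every labeling of that set. The *VC dimension* $h(\mathcal G)$ is the largest size of a shattered set. It governs how many examples are needed to learn $\mathcal G$ when nothing is assumed about their distribution [2]. The families MIN and MAX have the same VC dimension, so MAX needs no separate treatment.

The purpose of this paper is to prove that

$$h(\mathrm{MIN}(3,n))=4n\qquad\text{for all }n\ge1,$$

and to improve the lower bounds in every higher dimension. Section II reviews the earlier results. Section III treats $\mathbb R^3$ first (Theorem 4), extends the construction to $\mathbb R^d$ (Theorem 5), and then gives a bound suited to large $n$ (Theorem 6).

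## II. Known facts

The values $h(\mathrm{MIN}(d,1))=d+1$ and $h(\mathrm{MIN}(2,n))=2n+1$ are classical. So is the general upper bound $2(d+1)n\log_2(3n)$ of Blumer et al. [2]. The following lower bounds are our starting point [1].

*Theorem 1 (Takács, Pataki):* If $d,n\ge2$, then $h(\mathrm{MIN}(d,n))\ge dn+1$. Moreover, $h(\mathrm{MIN}(3,n))\ge3n+2$ for $n\ge4$, and $h(\mathrm{MIN}(4,n))\ge4n+4$ for $n\ge30$. Each bound increases by one for MINMAX.

The order of growth for $d\ge4$ was found later [3].

*Theorem 2 (Csikós, Mustafa, Kupavskii):* If $d\ge4$ and $n\ge2$, then $h(\mathrm{MIN}(d,n))=\Theta(dn\log n)$.

The proof takes a system of boxes in $\mathbb R^{\lfloor d/2\rfloor}$ due to Kupavskii, Mustafa and Pach [4], and turns the boxes into points by a map of Pach and Tardos [5]. The number of these boxes, and hence of the shattered points, is

$$\lfloor d/4\rfloor\,(k+4)\,2^{k-1},\qquad k=\lfloor\log_2n\rfloor.\tag{1}$$

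This is at most $dn$ when $n<32$, so Theorem 1 is the better bound in that range.

In $\mathbb R^3$ the growth is linear [6]. We recall the argument, since it supplies one half of the exact result.

*Theorem 3 (Dobkin, Gunopulos):* $h(\mathrm{MIN}(3,n))\le4n$.

*Proof.* Let $\mathcal P$ be shattered. Each of its points can be the only one labeled $-1$, so $\mathcal P$ is the vertex set of its convex hull. The edge graph of the hull is planar. By the four color theorem [7], it has an independent set $S$ with $|S|\ge|\mathcal P|/4$.

The vertices in an open halfspace $\{F>0\}$ induce a connected subgraph. Indeed, each of them is joined to the face maximizing $F$ by an edge path along which $F$ increases. If exactly the points of $S$ are labeled $-1$, then $S$ is covered by $n$ open halfspaces that contain no other vertex. Each contains at most one point of $S$, so $|S|\le n$. ■

Alon and Smorodinsky [8] recently used Theorem 3 for a Radon-type problem of Kalai. They describe the resulting bound as near optimal. We know of no earlier proof that it is attained for any $n\ge2$.

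## III. New Lower Bounds

We say that affine functions $F_1,\dots,F_n$ *cut out* a subset $S$ of a finite set $\mathcal P$ if none of them vanishes at a point of $\mathcal P$ and

$$S=\{\mathbf x\in\mathcal P:F_i(\mathbf x)>0\text{ for some }i\}.$$

The second part of the next lemma is the central point argument of [1].

*Lemma 1:* If every subset of $\mathcal P\subset\mathbb R^d$ is cut out by $n$ affine functions, then $h(\mathrm{MIN}(d,n))\ge|\mathcal P|$. If all the functions used are negative at one fixed point $\mathbf o$, then also $h(\mathrm{MINMAX}(d,n))\ge|\mathcal P|+1$.

*Proof.* Given a labeling, cut out its negative points and use $\min_i\mathrm{sgn}(-F_i)$. Alternatively, cut out its positive points and use $\max_i\mathrm{sgn}\,F_i$. Under the extra assumption, the first classifier labels $\mathbf o$ with $+1$ and the second with $-1$. They agree on $\mathcal P$, so $\mathbf o\notin\mathcal P$, and $\mathcal P\cup\{\mathbf o\}$ is shattered by MINMAX. ■

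The sphere slicing method of [1], credited there to I. Pilászy, gives each hyperplane its own group of points. We will instead arrange the points in levels and let two consecutive hyperplanes share a level.

Let $M>1$. For a real number $j\in[0,n]$, called the *level*, and a vector $\mathbf v\in\mathbb R^{d-1}$, put

$$\mathbf p(j,\mathbf v)=(M^j\mathbf v,\;M^{2j})\in\mathbb R^d.$$

Different pairs $(j,\mathbf v)$ give different points. Our affine functions will have the form

$$F_i(\mathbf x,z)=\mathbf w_i^T\mathbf x-t_iM^{-i}z-s_iM^{i-1},\qquad i=1,\dots,n,\tag{2}$$

where $\mathbf w_i\in\mathbb R^{d-1}$ and $s_i,t_i\in\mathbb R$ do not depend on $M$. For large $M$, the function $F_i$ acts on levels $i-1$ and $i$ with a common direction and two independent thresholds.

*Lemma 2:* Suppose that $s_i>0$ for $i\ge2$ and $t_i>0$ for $i\le n-1$. Then

$$
\lim_{M\to\infty}M^{-j}F_i(\mathbf p(j,\mathbf v))=
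\begin{cases}
\mathbf w_i^T\mathbf v-s_i&\text{if }j=i-1,\\
\mathbf w_i^T\mathbf v&\text{if }i-1<j<i,\\
\mathbf w_i^T\mathbf v-t_i&\text{if }j=i,\\
-\infty&\text{otherwise.}
\end{cases}
$$

*Proof.* The expression equals $\mathbf w_i^T\mathbf v-t_iM^{j-i}-s_iM^{i-1-j}$, which gives the first three cases. If $j>i$, then $i\le n-1$ and so $t_i>0$. If $j<i-1$, then $i\ge2$ and so $s_i>0$. In either situation one of the last two terms tends to $-\infty$ and the other to zero. ■

In three dimensions we use a triangle, followed by $n-1$ squares turned relative to one another, followed by a single point.

*Theorem 4:* For every $n\ge1$, $h(\mathrm{MIN}(3,n))=4n$.

*Proof.* By Theorem 3, it suffices to shatter $4n$ points. Angles are measured in degrees, and distances between them are taken on the circle. Write $\mathbf u(\theta)=(\cos\theta,\sin\theta)$ and define

$$
\begin{aligned}
\mathcal L_0&=\{\mathbf u(0),\mathbf u(120),\mathbf u(240)\},\\
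\mathcal L_j&=\{\mathbf u(22.5j+90k):k=0,1,2,3\},\qquad j=1,\dots,n-1,\\
\mathcal L_n&=\{\mathbf u(0)\}.
\end{aligned}
$$

The set $\mathcal P=\{\mathbf p(j,\mathbf v):j=0,\dots,n,\ \mathbf v\in\mathcal L_j\}$ has $3+4(n-1)+1=4n$ points.

*Step 1: subsets that can be separated in many directions.* Let $\Phi_j=22.5j+\mathbb Z$. Call $A\subseteq\mathcal L_j$ a *piece* with *center* $\varphi\in\Phi_j$ if, for every $\theta$ at distance less than $45$ from $\varphi$, there is a threshold $t$ such that

$$\mathbf u(\theta)^T\mathbf v>t\quad(\mathbf v\in A),\qquad\mathbf u(\theta)^T\mathbf v<t\quad(\mathbf v\in\mathcal L_j\setminus A).\tag{3}$$

For $1\le j\le n-1$ we also require $t>0$. The following sets are pieces.

- The empty set is a piece with any center in $\Phi_j$, using $t=2$. The whole sets $\mathcal L_0$ and $\mathcal L_n$ are pieces with any center, using $t=-2$.
- A vertex $\{\mathbf u(\varphi)\}$ of the triangle has center $\varphi$. The other two vertices are more than $75$ degrees from $\theta$, so $t=1/2$ works. Reversing the direction shows that the complementary pair has center $\varphi+180$, with $t=-1/2$.
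- A vertex $\{\mathbf u(\varphi)\}$ of a square has center $\varphi$, with $t=\cos45$.
- A side $\{\mathbf u(\varphi-45),\mathbf u(\varphi+45)\}$ of a square has center $\varphi$. Its vertices have positive inner product with $\mathbf u(\theta)$, and the other two vertices are their negatives. Any sufficiently small $t>0$ works.

In particular, all subsets of $\mathcal L_0$ and of $\mathcal L_n$ are pieces.

*Step 2: splitting a level.* Let $1\le i\le n$, $\gamma\in\Phi_{i-1}$ and $S\subseteq\mathcal L_i$. We claim that $S=A\cup B$, where $A$ and $B$ are pieces, $A$ has a center at distance less than $90$ from $\gamma$, and $B=\emptyset$ if $i=n$.

For $i=n$ take $A=S$, whose center can be chosen freely. Now let $i<n$. For any $\varphi\in\Phi_i$, the difference $\varphi-\gamma$ is not an integer, so the two directions are not perpendicular. Hence one of $\varphi$ and $\varphi+180$ is at distance less than $90$ from $\gamma$. There are three cases.

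- If $S$ contains no pair of opposite vertices, it is empty, a vertex or a side. Take $A=\emptyset$ and $B=S$.
- If $S$ contains exactly one opposite pair, let $A$ consist of the member of that pair that is less than $90$ degrees from $\gamma$. Then $B=S\setminus A$ is a vertex or a side.
- If $S$ is the whole square, split it into two opposite sides. Their centers differ by $180$, so one side can serve as $A$ and the other as $B$.

*Step 3: choosing the planes.* A subset of $\mathcal P$ is described by sets $S_j\subseteq\mathcal L_j$, $j=0,\dots,n$. Start with the piece $B_0=S_0$. For $i=1,\dots,n$ in turn, take a center $\gamma$ of $B_{i-1}$ and split $S_i=A_i\cup B_i$ by Step 2.

Let $\theta_i$ bisect the shorter arc between $\gamma$ and the center of $A_i$ given by Step 2. It is less than $45$ degrees from both. Put $\mathbf w_i=\mathbf u(\theta_i)$, and let $s_i$ and $t_i$ be the thresholds that (3) provides in this direction for $B_{i-1}$ and $A_i$, respectively.

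Thresholds on squares are positive, so Lemma 2 applies. For all large $M$, the function $F_i$ in (2) is positive at the points corresponding to $B_{i-1}$ and $A_i$, and negative at all other points of $\mathcal P$. Since $B_0=S_0$, $A_i\cup B_i=S_i$ and $B_n=\emptyset$, the functions cut out the prescribed subset.

There are finitely many choices of $(S_0,\dots,S_n)$, and the parameters were chosen independently of $M$. One sufficiently large $M$ therefore serves all subsets, and Lemma 1 completes the proof. ■

Theorem 4 also settles a case of Kalai's problem. Let $f(d,s,t)$ be the least $N$ such that any $N$ points in $\mathbb R^d$ have a partition $A\cup B$ for which every union of $s$ convex sets containing $A$ meets every union of $t$ convex sets containing $B$. Alon and Smorodinsky [8, proof of Theorem 5.1] showed that $f(d,s,1)=h(\mathrm{MIN}(d,s))+1$. Consequently,

$$f(3,s,1)=4s+1\qquad\text{for all }s\ge1.$$

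In higher dimensions, each further coordinate lets every pair of hyperplanes $F_1,F_2$; $F_3,F_4$; and so on, handle three more points. This gives our main bound.

*Theorem 5:* If $d\ge3$ and $n\ge1$, then

$$h(\mathrm{MIN}(d,n))\ge(d+1)n+(d-3)\lfloor n/2\rfloor.$$

If $n\ge2$, then $h(\mathrm{MINMAX}(d,n))\ge(d+1)n+(d-3)\lfloor n/2\rfloor+1$.

*Proof.* Keep the $4n$ points of Theorem 4, padding the vectors of each $\mathcal L_j$ with zeros so that they lie in $\mathbb R^{d-1}$. Let $\mathbf e_k$ be the $k$th unit vector of that space. For every $k=3,\dots,d-1$ and every odd $i<n$, add the triple

$$\mathbf a=\mathbf p(i-\tfrac12,\mathbf e_k),\qquad\mathbf b=\mathbf p(i,\mathbf e_k),\qquad\mathbf c=\mathbf p(i,-\mathbf e_k).$$

If $n$ is odd, also add $\mathbf p(n-\frac12,\mathbf e_k)$ for each such $k$. The total number of points is

$$4n+(d-3)(n+\lfloor n/2\rfloor)=(d+1)n+(d-3)\lfloor n/2\rfloor.$$

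Let a subset $S$ be prescribed. Choose all $s_i,t_i$ and the first two coordinates of all $\mathbf w_i$ as in Theorem 4. This takes care of the old points, whatever the remaining coordinates $w_{i,k}$ are.

Consider the triple belonging to $i$ and $k$. Write $x=w_{i,k}$, $y=w_{i+1,k}$, $t=t_i$ and $s=s_{i+1}$. Both $t$ and $s$ are positive. The limits in Lemma 2 are as follows.

| | $\mathbf a$ | $\mathbf b$ | $\mathbf c$ |
|---|---|---|---|
| $F_i$ | $x$ | $x-t$ | $-x-t$ |
| $F_{i+1}$ | $-\infty$ | $y-s$ | $-y-s$ |
| every other function | $-\infty$ | $-\infty$ | $-\infty$ |

The choices $x=-2t,\,-t/2,\,t/2,\,2t$ make the first row positive exactly on $\{\mathbf c\}$, $\emptyset$, $\{\mathbf a\}$, $\{\mathbf a,\mathbf b\}$, respectively. The choices $y=-2s,\,0,\,2s$ make the second row positive exactly on $\{\mathbf c\}$, $\emptyset$, $\{\mathbf b\}$. None of these choices produces a zero entry.

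- If $\mathbf a\in S$, let $F_i$ select $S\cap\{\mathbf a,\mathbf b\}$ and let $F_{i+1}$ select $S\cap\{\mathbf c\}$.
- If $\mathbf a\notin S$, let $F_i$ select $S\cap\{\mathbf c\}$ and let $F_{i+1}$ select $S\cap\{\mathbf b\}$.

For odd $n$, the limit at $\mathbf p(n-\frac12,\mathbf e_k)$ is $w_{n,k}$ for $F_n$ and $-\infty$ for the other functions. Set $w_{n,k}=1$ if this point is in $S$, and $w_{n,k}=-1$ otherwise.

Each coordinate has been assigned exactly once, so the choices are compatible. As before, one large $M$ works for all $S$, and Lemma 1 gives the first statement.

For $n\ge2$ let $\mathbf o=\mathbf p(1,\mathbf 0)$. The limits at $\mathbf o$ are $-t_1<0$ for $F_1$, $-s_2<0$ for $F_2$, and $-\infty$ for the rest. After enlarging $M$ if necessary, Lemma 1 gives the second statement. ■

In particular, intersections of two halfspaces shatter $3d-1$ points, where Theorem 1 gives $2d+1$.

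For $d\ge4$ and large $n$, the count (1) overtakes Theorem 5. To improve on it too, define

$$V(1)=0,\qquad V(n)=V(\lceil n/2\rceil)+V(\lfloor n/2\rfloor)+\lfloor n/2\rfloor\quad(n\ge2).$$

Then $V(n)=\frac n2\log_2n$ when $n$ is a power of two. For all $n$,

$$V(n)\ge\tfrac n2\log_2n-\tfrac{n-1}2.\tag{4}$$

Indeed, by induction and the convexity of $x\log_2x$, the right side of the recursion is at least $\frac n2\log_2\frac n2-\frac{n-2}2+\frac{n-1}2$, which equals the right side of (4).

The next lemma is a variant of the recursive rectangle systems in [4], [5]. The feature we need is that the piercing points form the graph of a permutation. By a *rectangle* we mean a product of two intervals of integers.

*Lemma 3:* There is a list of $V(n)$ rectangles in $\{1,\dots,n\}^2$ with the following property. For every sublist, some permutation $\pi$ of $\{1,\dots,n\}$ has a graph $\{(i,\pi(i))\}$ that meets the rectangles of the sublist and no others of the list.

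*Proof.* For $n=1$ the list is empty. For $n\ge2$ put $m=\lceil n/2\rceil$ and $m'=\lfloor n/2\rfloor$. Let $C_a=\{2a-1,2a\}\cap\{1,\dots,n\}$, and let $C_I=\bigcup_{a\in I}C_a$ for an interval $I$. The list consists of

- $C_I\times J$, for each $I\times J$ in the list for $m$;
- $C_I\times(m+J)$, for each $I\times J$ in the list for $m'$;
- $\{2a\}\times\{m+1,\dots,n\}$, for $a=1,\dots,m'$.

Given a sublist, induction provides permutations $\pi'$ and $\pi''$ for its members of the first and second kind. For $a\le m'$, let $\pi$ map $C_a$ onto $\{\pi'(a),\,m+\pi''(a)\}$. If $n$ is odd, let $\pi(n)=\pi'(m)$. The rectangles of the first two kinds are then met as prescribed, whichever of the two bijections is used on each $C_a$. Send $2a$ to $m+\pi''(a)$ exactly when the $a$th rectangle of the third kind is in the sublist. ■

We now encode intervals by linear functions on a hyperbola, as in [3], [5]. Working with permutations has two benefits. One pair of coordinates can be coupled with all the other pairs, and $dn$ further points can be gained by small perturbations, as in sphere slicing.

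*Theorem 6:* If $d\ge4$ and $n\ge2$, then

$$h(\mathrm{MIN}(d,n))\ge dn+(\lfloor d/2\rfloor-1)V(n),$$

and $h(\mathrm{MINMAX}(d,n))\ge dn+(\lfloor d/2\rfloor-1)V(n)+1$.

*Proof.* We first work in the space of weight vectors, where points are represented by affine functions.

Let $\mathbf q_c=(5^c,5^{-c})$ for $c=1,\dots,n$. For an interval $I=\{a,\dots,b\}$, define $\lambda_I(\xi,\eta)=5^{-b}\xi+5^a\eta$. Then

$$0<\lambda_I(\mathbf q_c)\le2\quad(c\in I),\qquad\lambda_I(\mathbf q_c)>5\quad(c\notin I).\tag{5}$$

The affine function $\sigma_a=2-\lambda_{\{a\}}$ vanishes at $\mathbf q_a$ and is negative at every other $\mathbf q_c$. Turning its zero line slightly about $\mathbf q_a$ gives a second function $\tau_a$ with these two properties. The gradients of $\sigma_a$ and $\tau_a$ are linearly independent.

Let $r=\lfloor d/2\rfloor$. Write $\mathbf w\in\mathbb R^d$ as $(\mathbf y_1,\dots,\mathbf y_r,z)$, where $\mathbf y_k\in\mathbb R^2$ and the scalar $z$ is present only for odd $d$. Let $\mathcal T$ consist of the following affine functions of $\mathbf w$.

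- Type 1: $\sigma_a(\mathbf y_k)$ and $\tau_a(\mathbf y_k)$ for $1\le a\le n$ and $1\le k\le r$. For odd $d$, also $z+\sigma_a(\mathbf y_1)$ for $1\le a\le n$. These are $dn$ functions.
- Type 2: $4.5-\lambda_I(\mathbf y_1)-\lambda_J(\mathbf y_k)$ for $2\le k\le r$ and each rectangle $I\times J$ of Lemma 3. These are $(r-1)V(n)$ functions.

Let $S\subseteq\mathcal T$. For each $k\ge2$, choose a permutation $\pi_k$ whose graph meets exactly those listed rectangles whose type 2 function with index $k$ lies in $S$. Set

$$\mathbf w_i=(\mathbf q_i,\mathbf q_{\pi_2(i)},\dots,\mathbf q_{\pi_r(i)},0),\qquad i=1,\dots,n,$$

omitting the last entry for even $d$. By (5), a type 2 function is positive at $\mathbf w_i$ if $(i,\pi_k(i))\in I\times J$, and negative otherwise.

Since the $\pi_k$ are permutations, each type 1 function vanishes at exactly one $\mathbf w_i$ and is negative at the others. Exactly $d$ of them vanish at a given $\mathbf w_i$, and their gradients are linearly independent. An arbitrarily small displacement of $\mathbf w_i$ therefore gives these $d$ functions any prescribed nonzero signs, while preserving all other signs. Make positive those that belong to $S$, and make the rest negative. We then have

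$$g(\mathbf w_i)\ne0\ \text{ for all }g\in\mathcal T\text{ and all }i,\qquad S=\{g\in\mathcal T:g(\mathbf w_i)>0\text{ for some }i\}.\tag{6}$$

It remains to turn the functions into points. Fix one of the vectors obtained for $S=\emptyset$ and call it $\mathbf w_0$. Every $g\in\mathcal T$ is negative there. Put

$$\mathbf x_g=\frac{\nabla g}{|g(\mathbf w_0)|},\qquad F_i(\mathbf x)=(\mathbf w_i-\mathbf w_0)^T\mathbf x-1.$$

Then $F_i(\mathbf x_g)=g(\mathbf w_i)/|g(\mathbf w_0)|$. Since (6) can be achieved for every $S$, the points $\mathbf x_g$ are distinct and every subset of them is cut out by $n$ functions. All these functions equal $-1$ at the origin, so Lemma 1 proves both statements. ■

By (4), the count (1) is at most $\lfloor d/4\rfloor(V(n)+5n/2)$. This is strictly smaller than the bound of Theorem 6, because $\lfloor d/4\rfloor\le\lfloor d/2\rfloor-1$ and $\frac52\lfloor d/4\rfloor<d$. Along powers of two, the coefficient of $n\log_2n$ changes from $\lfloor d/4\rfloor/2$ to $(\lfloor d/2\rfloor-1)/2$. It increases for every $d\ge6$, while for $d=4,5$ the gain is in the linear term. Table I gives some values.

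**Table I.** Lower bounds on $h(\mathrm{MIN}(d,n))$.

| $d$ | $n$ | Better of Theorem 1 and (1) | This paper |
|---|---|---|---|
| 3 | 2 | 7 | 8 (exact) |
| 3 | 4 | 14 | 16 (exact) |
| 3 | 30 | 92 | 120 (exact) |
| 4 | 30 | 124 | 191 |
| 6 | 1024 | 7168 | 16384 |
| 10 | 2 | 21 | 29 |

## IV. Conclusion

We proved that intersections of $n$ halfspaces in $\mathbb R^3$ have VC dimension exactly $4n$. The bound given by the four color theorem is thus attained for every $n$, and the Radon-type number $f(3,s,1)$ equals $4s+1$. For all $d\ge4$ and $n\ge2$, Theorems 5 and 6 together improve the lower bounds of both [1] and [3].

The exact values for $d\ge4$ are not determined here. A natural first case is $n=2$, where the bound $3d-1$ is exact for $d\le3$. It also remains to decide by how much, if at all, $h(\mathrm{MINMAX}(3,n))$ exceeds our lower bound $4n+1$ for $n\ge2$.
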